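# Greedy Lexicographic Max-Ordering Optimization with Tied Values

Claude

*Autonomous unpublished manuscript*

## Abstract

A recently described greedy pattern finds a lexicographic max-ordering (Lex-MO) solution of a combinatorial multicriteria problem through satisfiability tests, provided that no two constraints have the same value. We remove this assumption in two ways. First, we extend the pattern to arbitrary ties. The number of tests may then be exponential, but for every sequence of tie sizes the worst-case number of failed tests is exactly the minimum for a deterministic method that relies on such tests alone. Second, we consider labeling problems over any fixed finite set of labels and relations, in which each nonzero value is shared by at most a fixed number $t$ of constraints. Every such class has a threshold $\tau$: a greedy algorithm solves it in polynomial time for $t<\tau$, and it is NP-hard for $t\ge\tau$. We prove that the thresholds that occur are exactly $1,2,3,4,6,8,10,\dots$ and $\infty$. When arbitrary unary terms are allowed, we list the tractable cases for $t\ge2$ explicitly.

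**Keywords** Combinatorial optimization · Multicriteria optimization · Lexicographic max-ordering · Constraint satisfaction

## 1 Introduction

The mutex watershed [3] and the Malmberg–Ciesielski algorithm [4] both scan constraints by decreasing value, and keep a constraint if it is compatible with those already kept. This pattern was formulated in general in [1]. The main result there [1, Theorem 4.3] is that the output is Lex-MO optimal when all constraints have distinct values. With quantized data the assumption often fails, and breaking ties arbitrarily can give a suboptimal solution.

Here, we determine how far the guarantee extends to tied values. For arbitrary finite problems, we give a pattern that is always Lex-MO optimal and coincides with that of [1] when there are no ties. Among deterministic methods that see the solution set only through satisfiability tests, it minimizes the worst-case number of failed tests. This number can be exponential.

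For labeling problems over a fixed finite set of labels and relations, more is possible. A second greedy pattern adds one derived constraint for each tie. For every fixed bound on the size of the ties, either this pattern runs in polynomial time or the problem is NP-hard. The dividing line has an unexpected feature: for $k\ge2$, a class that is tractable with ties of size $2k$ remains so with ties of size $2k+1$, whereas the step from $2k-1$ to $2k$ can make it NP-hard.

Sections 2 and 3 give the setting, and Section 4 contains the main results. Sections 5 and 6 apply them to correlation clustering and to graph labeling.

## 2 Multicriteria Optimization with Ties

### 2.1 Lex-MO Optimality and Profiles

Let $X$ be a finite non-empty set of solutions, with criteria $f_1,\dots,f_n:X\to\mathbb R$. A solution is *Lex-MO optimal* if its vector of criterion values, sorted in non-increasing order, is lexicographically smallest [2]. By adding a common constant, we assume that all criteria are non-negative.

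For each positive value $v$ attained by $f_i$, we form the *constraint* $f_i(x)\ne v$, and say that it has value $v$. These are the constraints of [1], except that the value zero is left out. Let $C$ be the set of constraints and $m=|C|$. Grouping them by value gives the *ties* $C_1,\dots,C_L$, listed by decreasing value. Their sizes are $t_j=|C_j|\ge1$.

The *profile* of a set $A\subseteq C$ is
$$\pi(A)=(|A\cap C_1|,\dots,|A\cap C_L|).$$
The profile of a solution is that of the set of constraints it satisfies. If its $j$th entry is $k_j$, then exactly $t_j-k_j$ criteria take the $j$th value. Hence *a solution is Lex-MO optimal if and only if its profile is lexicographically largest*.

For a set $Y$ of solutions and a list $T$ of constraints, let $\mathrm{Best}(Y,T)$ consist of the members of $Y$ that satisfy the most constraints of $T$. We call the passage from $Y$ to $\mathrm{Best}(Y,T)$ *tying* $T$. With
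$$X_0=X,\qquad X_j=\mathrm{Best}(X_{j-1},C_j),\tag{1}$$
the Lex-MO solutions form the set $X_L$.

A *test* of $A\subseteq C$ returns a solution satisfying all of $A$, or *fails* if there is none.

### 2.2 A Brief Discussion of Earlier Work

Exact Lex-MO methods that allow ties have long been known. Dubois and Fortemps [5] branch over sets of constraints, while Bouveret and Lemaître [6] and Cabral et al. [7] use general constraint or SAT solvers. These methods take exponential time in the worst case. Our first pattern is also a search over sets of constraints, and what is new is the exact optimality of its test count. The case of a single tie amounts to finding a maximum upper zero of a monotone Boolean function, whose query complexity was determined by Katerinochkina [8].

Another approach is to minimize a sum with rapidly growing weights. Thapper and Živný [9] classified the complexity of such sums for all finite-valued languages. Languages with arbitrary unary terms were treated earlier by Deineko et al. [10] and by Kolmogorov and Živný [11]. The hardness proofs in these works trade off unboundedly many terms against each other, so they do not decide the case of bounded ties.

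We borrow several ideas from this literature. Closing a language under sets of optimal solutions is studied by Fulla and Živný [12]. Lemma 3(b) and Lemma 4 are modeled on [9], where the corresponding statements are obtained by linear programming duality with unrestricted weights. Our proofs tie only two constraints at a time. The orientation of pairs of labels in Section 6 follows [11].

## 3 Preliminaries: Languages and Operations

A *language* $\Gamma$ is a finite set of non-empty relations on a finite label set $D$. An instance of $\mathrm{Lex}_t(\Gamma)$ has a set $V$ of variables and a list of constraints. Each constraint applies a relation of $\Gamma$ to a tuple of variables and has a positive value, and no value is used more than $t$ times. Variables and constraints may be repeated. We seek a labeling in $X=D^V$ with lexicographically largest profile.

This covers every multicriteria labeling problem whose constraints come from $\Gamma$ and whose ties have size at most $t$. Conversely, every instance arises from criteria with at most two values each.

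An *endomorphism* is a map $D\to D$ that sends each relation into itself. Applying one to a labeling never breaks a satisfied constraint. We may therefore restrict $D$ to a smallest endomorphic image, and **we assume from now on that $\Gamma$ is a core**, meaning that all its endomorphisms are automorphisms.

We also allow variables to be *pinned* to labels, so that $X_0$ consists of the labelings respecting the pins. By a standard argument [13], this does not change the complexity. Introduce a variable $z_a$ for each label $a$, and use it in place of the variables pinned to $a$. For every tuple $(a_1,\dots,a_r)$ of every $S\in\Gamma$, add $S(z_{a_1},\dots,z_{a_r})$, using distinct values above all others. In an optimal labeling $\ell$, the map $a\mapsto\ell(z_a)$ is an automorphism. Applying its inverse to $\ell$ solves the pinned instance.

**Definition 3.1** A relation is *$t$-definable* if it is a projection of the set of optimal labelings of an instance of $\mathrm{Lex}_t(\Gamma)$, with pins allowed.

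The set $D$, its singletons and the relations of $\Gamma$ are 1-definable. For a set $\Delta$ of relations, $\mathrm{CSP}(\Delta)$ is the problem of deciding whether a conjunction of relations from $\Delta$ is satisfiable.

**Lemma 1**

(a) *Let $Y\neq\emptyset$ be the solution set of a conjunction of $t$-definable relations, and let $T$ be a list of at most $t$ constraints. Then every projection of $\mathrm{Best}(Y,T)$ is $t$-definable.*

(b) *If $\Delta$ is a finite set of $t$-definable relations, then $\mathrm{CSP}(\Delta)$ reduces to $\mathrm{Lex}_t(\Gamma)$ in polynomial time.*

*Proof* Replace each conjunct by a copy of its defining instance, with its own auxiliary variables. Give the copies disjoint ranges of values, keeping the order within each copy. If the conjunction is satisfiable, all copies can be optimal at once, so the optimal labelings are exactly those optimal for every copy.

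For (a), add $T$ at one common value below all others. For (b), check whether an optimal labeling satisfies the conjunction. If the copies have conflicting pins, the conjunction is unsatisfiable. ∎

An operation $g:D^k\to D$ *preserves* a relation if applying it coordinatewise to any $k$ tuples of the relation gives a tuple of the relation. Let $\mathcal P_t$ be the set of operations that preserve all $t$-definable relations. It contains the coordinate projections and is closed under composition. Its members satisfy $g(a,\dots,a)=a$, and $\mathcal P_{t+1}\subseteq\mathcal P_t$.

The $k$-ary members of $\mathcal P_t$ can be computed by the following *elimination procedure*. Regard $k$-ary operations as labelings of the variable set $D^k$, and pin each $(a,\dots,a)$ to $a$. Start with the set $Y$ of all such labelings. Replace $Y$ by $\mathrm{Best}(Y,T)$ whenever $T$ has at most $t$ constraints and $\mathrm{Best}(Y,T)$ is a proper subset of $Y$ containing all $k$ coordinate projections.

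**Lemma 2** *Every run of the procedure ends with the set of $k$-ary members of $\mathcal P_t$. This set is a $t$-definable relation.*

*Proof* The final set $Y$ is $t$-definable by Lemma 1, and it contains the coordinate projections. Applying a $k$-ary $g\in\mathcal P_t$ to these gives $g\in Y$.

Conversely, take any instance. We show by induction that all $g\in Y$ preserve $X_j$, which is clear for $j=0$. Let $\ell_1,\dots,\ell_k\in X_j$. Substituting $(\ell_1(z),\dots,\ell_k(z))$ for each variable $z$ turns $C_j$ into a list $T$ on $D^k$. Each $g\in Y$ satisfies as many constraints of $T$ as $g(\ell_1,\dots,\ell_k)$ does of $C_j$, and the latter labeling lies in $X_{j-1}$. So the coordinate projections lie in $\mathrm{Best}(Y,T)$. Since the procedure has stopped, $\mathrm{Best}(Y,T)=Y$. Hence $g(\ell_1,\dots,\ell_k)\in X_j$. ∎

A *Siggers operation* is a 4-ary operation with $s(a,r,e,a)=s(r,a,r,e)$ for all labels $a,r,e$. We use the dichotomy theorem of Bulatov [14] and Zhuk [15], with the condition in the form given in [13]: *if a finite set $\Delta$ of relations contains all singletons, then $\mathrm{CSP}(\Delta)$ is in P when a Siggers operation preserves $\Delta$, and is NP-complete otherwise.*

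A commutative binary operation $g$ yields the Siggers operation $g(x_1,x_2)$, and a symmetric ternary one yields $g(x_2,x_3,x_4)$. No Siggers operation preserves the *one-in-three* relation $\{100,010,001\}$, because operations preserving it act on $\{0,1\}$ as coordinate projections [13].

**Definition 3.2** The *tie threshold* $\tau(\Gamma)$ is the least $t$ for which $\mathcal P_t$ contains no Siggers operation. If there is no such $t$, then $\tau(\Gamma)=\infty$.

## 4 Proposed Algorithmic Patterns

The first pattern applies to every problem of Section 2. It commits to a profile, while the set of constraints realizing that profile may change. We write $\mathbf e_j$ for the $j$th unit vector.

> **Algorithm 1: Greedy choice of the profile**
>
> 1. Set $\Omega\leftarrow\emptyset$ and $\mathcal N\leftarrow\emptyset$.
> 2. For each stage $j=1,\dots,L$: while some $A\subseteq C$ with $\pi(A)=\pi(\Omega)+\mathbf e_j$ contains no member of $\mathcal N$, test $A$. On success set $\Omega\leftarrow A$. On failure add $A$ to $\mathcal N$.
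> 3. Return a solution satisfying $\Omega$.

If all $t_j=1$, the only candidate at stage $j$ is $\Omega\cup C_j$, and we recover the pattern of [1].

The second pattern applies to labeling problems. It never retracts a constraint, but the relations it adds need not belong to $\Gamma$.

> **Algorithm 2: One derived constraint per tie**
>
> 1. Let $\Omega$ consist of the pins.
> 2. For $j=1,\dots,L$: let $Z$ be the set of variables in $C_j$. Find the set $E$ of labelings of $Z$ that extend to a solution of $\Omega$. Add the relation $\mathrm{Best}(E,C_j)$ on $Z$ to $\Omega$.
> 3. Return a solution of $\Omega$.

### 4.1 Optimality Guarantees

For tie sizes $t_1,\dots,t_L$, define $\kappa=\kappa_1$ by
$$\kappa_{L+1}=0,\qquad \kappa_j=\max_{0\le k\le t_j}\left[\binom{t_j}{k+1}+\binom{t_j}{k}\kappa_{j+1}\right].\tag{2}$$
With $W=\prod_j\binom{t_j}{\lfloor t_j/2\rfloor}$ and $L\ge1$, the recursion gives
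$$\max(m,W)\le\kappa\le LW\le L\,2^{m-L}.$$
If all ties have size one, then $\kappa=m$.

**Theorem 4.1**

(a) *Algorithm 1 returns a Lex-MO solution. At most $m$ of its tests succeed and at most $\kappa$ fail.*

(b) *Fix $t_1,\dots,t_L$, and consider algorithms that learn about $X$ only through tests. A deterministic algorithm that is correct on all problems with these tie sizes makes at least $\kappa$ failed tests on one of them. A randomized algorithm that is correct on each with probability at least $\rho$ needs at least $\rho\kappa-1$ tests in the worst case.*

*Proof* (a) Let $(k_1,\dots,k_L)$ be the final profile of $\Omega$. A solution with a larger profile would satisfy a set with profile $(k_1,\dots,k_{j-1},k_j+1,0,\dots,0)$ for some $j$. At the end of stage $j$, every such set contains an unsatisfiable set. The output is therefore optimal. Each success increases $|\Omega|$, so there are at most $m$ successes.

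For a set $P$ with profile $(k_1,\dots,k_{j-1},0,\dots,0)$, let $N_j(P)$ count the sets that fail at stage $j$ or later and meet $C_1\cup\dots\cup C_{j-1}$ exactly in $P$. We prove $N_j(P)\le\kappa_j$ by downward induction. The case $j=L+1$ is trivial. Write $t=t_j$ and $k=k_j$, and define three families of subsets $T$ of $C_j$:

- $\mathcal A$: those with $|T|\le k$ for which $P\cup T$ fails at stage $j$;
- $\mathcal B$: those with $|T|=k+1$ for which $P\cup T$ fails at stage $j$;
- $\mathcal S$: those with $|T|=k$ and $N_{j+1}(P\cup T)>0$.

Within a stage, sets are tested in non-decreasing order of size, and no tested set contains an earlier failure. Hence $\mathcal A$ and $\mathcal S$ are disjoint, and both $\mathcal A\cup\mathcal B$ and $\mathcal A\cup\mathcal S$ are antichains.

The LYM inequality [16] states that $\sum_T\binom t{|T|}^{-1}\le1$ for any antichain of subsets of a $t$-element set. Let $\lambda$ be this sum over $\mathcal A$. Then
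$$|\mathcal B|\le(1-\lambda)\binom t{k+1},\qquad|\mathcal S|\le(1-\lambda)\binom tk.$$
Every $T\in\mathcal A$ is non-empty, so $\binom t{|T|}\le\kappa_j$ by (2), and thus $|\mathcal A|\le\lambda\kappa_j$. It follows that
$$N_j(P)\le|\mathcal A|+|\mathcal B|+|\mathcal S|\kappa_{j+1}\le\lambda\kappa_j+(1-\lambda)\kappa_j=\kappa_j.$$
The total number of failures is $N_1(\emptyset)\le\kappa$.

(b) Let $k_j$ attain the maxima in (2). Let $\mathcal I$ consist of the subsets of $C$ with profile lexicographically at most $(k_1,\dots,k_L)$. Let $\mathcal M$ consist of those with profile $(k_1,\dots,k_{j-1},k_j+1,0,\dots,0)$ for some $j$. Expanding (2) gives $|\mathcal M|=\kappa$. The family $\mathcal I$ is closed under subsets, and so is $\mathcal I\cup\{M\}$ for each $M\in\mathcal M$.

Use each of these families as a solution set. For $c\in C$, define a criterion that equals zero on sets containing $c$, and equals the value of $c$ on all other sets. A test of $A$ then succeeds exactly when $A$ is in the family, and we let it return $A$.

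The only optimum in $\mathcal I\cup\{M\}$ is $M$, and only a test of $M$ distinguishes this problem from $\mathcal I$. A correct deterministic algorithm run on $\mathcal I$ must therefore test every $M\in\mathcal M$, and all these tests fail. For fixed random choices, an algorithm with at most $q$ tests is correct for at most $q+1$ choices of $M$. Averaging gives $\rho\kappa\le q+1$. ∎

For example, $L$ ties of size two give $\kappa=3\cdot2^{L-1}-1$. To handle many ties efficiently, an algorithm must use the structure of the constraints. The next theorem shows that Algorithm 2 does so whenever the problem is not NP-hard.

**Theorem 4.2** *Algorithm 2 returns a Lex-MO labeling. For fixed $\Gamma$ and fixed $t<\tau(\Gamma)$, it can be implemented in polynomial time on $\mathrm{Lex}_t(\Gamma)$. For $t\ge\tau(\Gamma)$, the problem $\mathrm{Lex}_t(\Gamma)$ is NP-hard. Which case holds is decidable from $\Gamma$ and $t$.*

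*Proof* Suppose that $\Omega$ has solution set $X_{j-1}$ before step $j$. Since $C_j$ involves only $Z$, the added relation is the projection of $X_j$ onto $Z$, and the new solution set is $X_j$. Correctness follows from (1).

Let $r$ be the largest arity in $\Gamma$, and let $\Delta$ be the finite set of $t$-definable relations of arity at most $tr$. The set $X_j$ is the optimal set of the instance formed by the first $j$ ties, so every added relation lies in $\Delta$. Each step requires at most $|D|^{tr}$ instances of $\mathrm{CSP}(\Delta)$, and the output is found by pinning the variables one at a time. If $t<\tau(\Gamma)$, a Siggers operation preserves $\Delta$, so this takes polynomial time.

If $t\ge\tau(\Gamma)$, choose for each of the finitely many Siggers operations a $t$-definable relation that it does not preserve. Together with the singletons, these relations have an NP-complete CSP, and Lemma 1(b) applies. Decidability follows from Lemma 2 with $k=4$. ∎

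### 4.2 The Possible Thresholds

We now determine which thresholds occur. In the next three lemmas $t\ge2$, and "definable" means $t$-definable. We use Lemma 1(a) without further mention.

We write $c(x)$ or $c(x,y)$ for a *single* constraint whose other variables are pinned, and $[\cdot]\in\{0,1\}$ for a truth value. The *square* of $c(x,y)$ on $\{p,q\}\times\{\alpha,\beta\}$ is the set of points of this grid that satisfy $c$. It is *proper* if the mixed difference
$$[c(q,\beta)]-[c(p,\beta)]-[c(q,\alpha)]+[c(p,\alpha)]\tag{3}$$
is nonzero. A proper square is a *conjunction* (one point), a *parity* (two diagonal points) or a *clause* (three points).

Labels $p,q$ are *equivalent* if, for each $S\in\Gamma$ and each position, the difference $[S(\dots,q,\dots)]-[S(\dots,p,\dots)]$ does not depend on the other entries. This is an equivalence relation. A *negation* is a relation $\{(p,q),(q,p)\}$ with $p\ne q$.

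**Lemma 3**

(a) *For $p\ne q$, some constraint $c(x)$ holds at $p$ and fails at $q$.*

(b) *If a function $\varphi$ is non-constant on a definable set $B\subseteq D$, then it is non-constant on a definable two-element subset of $B$.*

(c) *If a definable relation contains $(p,q)$ and $(q,p)$ but not $(q,q)$, then $p$ and $q$ are inequivalent.*

(d) *If $p$ and $q$ are inequivalent, then some constraint has a proper square on $\{p,q\}\times\{\alpha,\beta\}$, with $\{\alpha,\beta\}$ definable.*

*Proof* (a) The map that sends $p$ to $q$ and fixes all other labels is not injective, so it is not an endomorphism. It therefore sends a tuple of some $S\in\Gamma$ outside $S$. Put $x$ in the positions where this tuple has $p$, and pin the other positions to its entries.

(b) Take $B$ minimal among the definable subsets on which $\varphi$ is non-constant. Choose $p,q\in B$ with $\varphi(p)\ne\varphi(q)$, and suppose that $B$ has a third element $r$. By (a), there are constraints $c_p$ and $c_q$ that hold at $p$ and $q$ respectively, and both fail at $r$. They cut out proper definable subsets of $B$. By minimality, $\varphi$ is constant on each, so the two subsets are disjoint. Tying $c_p$ and $c_q$ then defines their union. This contains $p$ and $q$ but not $r$, contradicting minimality.

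(c) Let $z$ be the first output variable of a defining instance. It takes two labels, so it is not pinned. If $p$ and $q$ were equivalent, changing $z$ from $p$ to $q$ would change the profile by a vector $\delta$ independent of the other labels, as one sees by changing the occurrences of $z$ one at a time. Both labels occur at $z$ in optimal labelings. So neither $\delta$ nor $-\delta$ is lexicographically positive, and $\delta=0$. But then $(q,q)$ belongs to the relation.

(d) A difference that depends on the other entries changes when some single entry changes. Pinning the rest gives a constraint for which $\varphi(y)=[c(q,y)]-[c(p,y)]$ is non-constant on $D$. Apply (b). ∎

By (a), on a definable pair $\{\alpha,\beta\}$ each of the conditions $y=\alpha$ and $y=\beta$ is expressed by a single constraint.

**Lemma 4** *If no negation is definable, then $\mathcal P_t$ contains a commutative binary operation.*

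*Proof* We first show that every symmetric definable binary relation contains a pair $(a,a)$. Suppose not, and let $G$ be an inclusion-minimal counterexample. For any constraint $u(x)$, tying $u(x)$ and $u(x')$ on $G(x,x')$ gives a symmetric definable subset of $G$, which must be $G$ itself. Thus
$$[u(x)]+[u(x')]\ \text{ is constant over }(x,x')\in G.\tag{4}$$

Let $B$ be the projection of $G$ onto one coordinate, and let $(p,q)\in G$. Lemma 3(c,d) gives a constraint $c$ with a proper square on $\{p,q\}\times\{\alpha,\beta\}$, where $\{\alpha,\beta\}$ is definable. After renaming, $c(q,\beta)$ holds and $c(p,\beta)$ fails. We define $R\subseteq B\times\{\alpha,\beta\}$ in two cases.

- If $c(p,\alpha)$ holds, let $R$ consist of the points satisfying $c$.
- Otherwise $c(q,\alpha)$ fails too, since the square is proper. By (4), $c(x,\alpha)$ then fails for all $x\in B$. Obtain $R$ by tying $c(x,y)$ and $y=\alpha$. These exclude each other, so $R$ consists of the points satisfying either one.

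In both cases, $R$ is definable and contains $(p,\alpha)$ and $(q,\beta)$, and $(x,\beta)\in R$ implies $c(x,\beta)$. Project $G(x,x')\wedge R(x,y)\wedge R(x',y')$ onto $(y,y')$. The result contains $(\alpha,\beta)$ and $(\beta,\alpha)$. It omits $(\beta,\beta)$, by (4) applied to $c(\cdot,\beta)$. Tying $y=\beta$ and $y'=\beta$ now defines a negation, a contradiction.

For $p\ne q$, the set of pairs $(g(p,q),g(q,p))$ with $g\in\mathcal P_t$ binary is symmetric, and it is definable by Lemma 2. So some such $g$ commutes on $p,q$.

Choose $g$ that commutes on as many pairs as possible. If $g(p,q)\ne g(q,p)$, take $g'\in\mathcal P_t$ that commutes on these two labels. Then $g'(g(x,y),g(y,x))$ commutes on $p,q$ and wherever $g$ does, which is impossible. ∎

**Lemma 5** *Let $\{\alpha,\beta\}$ be definable, and let the mixed difference (3) be positive. Suppose that $B=\{p,q\}$ is definable, or that $B=D$ and $\Gamma$ contains all non-empty unary relations. Then some map $h:B\to\{\alpha,\beta\}$ with $h(p)=\alpha$ and $h(q)=\beta$ has a definable graph.*

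*Proof* In both cases, every non-empty proper subset of $B$ is cut out by a single constraint. Put $\gamma(x)=[c(x,\beta)]-[c(x,\alpha)]$, so that $\gamma(p)<\gamma(q)$. Exchanging $(p,\alpha)$ with $(q,\beta)$ if necessary, we may assume $\gamma(q)=1$.

Let $B_0$ consist of the $x\in B$ for which $c$ fails at both $\alpha$ and $\beta$. On $B\times\{\alpha,\beta\}$, tie $c$ and $x\in B_0$, omitting the latter if $B_0$ is empty. The result pairs $x$ with $\beta$ alone if $\gamma(x)=1$, and contains $(x,\alpha)$ for every other $x$.

On this relation, the conditions $\gamma(x)=1$ and $y=\alpha$ are single constraints that exclude each other. Tying them gives the graph of the map that equals $\beta$ exactly where $\gamma=1$. ∎

**Theorem 4.3** *For $t\ge3$, the following are equivalent:*

1. *$t<\tau(\Gamma)$;*
2. *no negation is $t$-definable;*
3. *$\mathcal P_t$ contains a commutative binary operation.*

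*Proof* Lemma 4 shows that 2 implies 3. A commutative operation yields a Siggers operation, so 3 implies 1.

Suppose that a negation is $t$-definable, on a pair that we call $\{0,1\}$. By Lemma 3(c,d), some constraint has a proper square on $\{0,1\}\times\{\alpha,\beta\}$, and Lemma 5 gives a definable bijection between the two pairs. We thus have a single constraint that acts as a proper square on two Boolean variables $x,y$, and we may negate either variable. From it we define $\mathrm{NAND}=\{00,01,10\}$:

- A clause gives NAND directly.
- For a conjunction, tie $x\wedge\neg y$ and $\neg x$.
- For a parity, tie $x\ne y$, $\neg x$ and $\neg y$. The points $00,01,10$ satisfy two of these, and $11$ satisfies none.

Now impose NAND on each pair among $x,y,z$, and tie $x=1$, $y=1$ and $z=1$. This defines one-in-three, so $t\ge\tau(\Gamma)$. ∎

**Theorem 4.4** *As $\Gamma$ ranges over all languages, $\tau(\Gamma)$ takes exactly the values $1$, $3$, $\infty$ and the positive even integers.*

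*Proof* The one-in-three relation has threshold 1. Section 6.2 gives languages with thresholds 2, 3 and $\infty$. It remains to exclude $2k+1$ and to realize $2k$, for each $k\ge2$.

*Odd values.* We show that $\mathcal P_{2k}$ and $\mathcal P_{2k+1}$ have the same binary members. By Theorem 4.3, this excludes $\tau=2k+1$.

Let $Y$ be the result of the elimination procedure for binary operations and $t=2k$. Let $T$ be a list of $2k+1$ constraints such that $\mathrm{Best}(Y,T)$ contains both coordinate projections. By Lemma 2, it suffices to show that $\mathrm{Best}(Y,T)=Y$.

The two projections satisfy the same number $s$ of constraints of $T$. Since $T$ has odd length, some $c\in T$ is satisfied by both or by neither. Let $T'$ be $T$ with $c$ removed.

- If both satisfy $c$, then $\mathrm{Best}(Y,\{c\})=Y$, because the procedure has stopped. So all of $Y$ satisfies $c$, and $\mathrm{Best}(Y,T)=\mathrm{Best}(Y,T')$. This set contains the projections, so it equals $Y$.
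- If neither satisfies $c$, they satisfy $s$ constraints of $T'$, and no member of $Y$ satisfies more. Hence $\mathrm{Best}(Y,T')=Y$. Every member of $Y$ then satisfies at least $s$ constraints of $T$, as required.

*Even values.* Let $I=\{1,\dots,2k+1\}$, let $M$ be the family of $k$-element subsets of $I$, and put $D=\{0,1\}\cup M$. Let $\Gamma$ consist of the relations
$$S=(D\setminus\{0\})\times(D\setminus\{1\}),\qquad U_{a,i}=\{a\}\cup\{\mu\in M:i\in\mu\}\quad(a\in\{0,1\},\ i\in I).$$
Each label is the only one that lies in all the unary relations containing it. Hence $\Gamma$ is a core.

Fix $i_0\in I$. On one variable, tie $2k$ constraints $U_{a,i}$, one for each $i\ne i_0$, using $a=0$ for half of them and $a=1$ for the rest. The labels 0 and 1 satisfy $k$ of these, and $\mu$ satisfies $|\mu\setminus\{i_0\}|$. The result is $\{0,1\}\cup\{\mu:i_0\notin\mu\}$. Intersecting over all $i_0$ defines $\{0,1\}$.

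On this pair, $S$ is $x\wedge\neg y$. It yields NAND as above, and tying $x=1$ and $y=1$ on NAND yields a negation. Thus $\tau\le2k$.

For the reverse inequality, order $M$ linearly. For each $\mu\in M$, define commutative operations $\sqcap_\mu$ and $\sqcup_\mu$ that return $a$ on $(a,a)$ and act on distinct labels as follows:

- On two members of $M$, they return the smaller and the larger, respectively.
- On $\nu\in M$ and $a\in\{0,1\}$, they return $\nu$ and $a$, respectively.
- On 0 and 1, both return $\mu$.

We show by induction that all these operations preserve $X_j$ in any instance with $t=2k-1$. Let $\ell,\ell'\in X_j$. Let $\delta(\mu)$ be the total number of constraints of $C_j$ satisfied by $\ell\sqcap_\mu\ell'$ and $\ell\sqcup_\mu\ell'$, minus the total for $\ell$ and $\ell'$. The two new labelings lie in $X_{j-1}$. So $\delta(\mu)\le0$, and equality places both in $X_j$.

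A constraint using $S$ contributes at least zero to $\delta(\mu)$. Indeed, if $\ell\sqcap_\mu\ell'$ violates it then both $\ell$ and $\ell'$ do, and if $\ell\sqcup_\mu\ell'$ violates it then at least one does. A constraint $U_{a,i}(z)$ contributes zero unless $\{\ell(z),\ell'(z)\}=\{0,1\}$. In that case it contributes $+1$ if $i\in\mu$, and $-1$ otherwise.

Suppose that there are $b\ge1$ constraints of this last kind. Since $b\le2k-1$, some $\mu$ contains the indices of at least $\min(b,k)>b/2$ of them. Then $\delta(\mu)>0$, which is impossible. So $b=0$, and $\delta(\mu)=0$ for every $\mu$.

Thus $\mathcal P_{2k-1}$ contains a commutative operation, and $\tau=2k$. ∎

### 4.3 Computational Considerations

Algorithm 1 considers at most $m+L$ profiles, each shared by at most $W\le\kappa$ sets. Its work outside the tests is therefore polynomial in $m$ and $\kappa$.

The threshold also tells us when scalarization is an efficient alternative. Giving the constraints of $C_j$ the weight $(m+1)^{L-j}$ reduces Lex-MO optimization to minimizing the total weight of violated constraints. If $\tau(\Gamma)<\infty$, this sum problem is therefore NP-hard. The tractable cases with $2\le t<\tau(\Gamma)<\infty$ are thus covered neither by [1] nor by the tractable cases of [9].

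For a core, Thapper and Živný [9] prove the following alternative: either a linear program solves the sum problem, or the optimal labelings of some rationally weighted instance with pins project onto a negation. In the second case, clearing denominators and repeating constraints turns that instance into a single tie, so $\tau(\Gamma)<\infty$ by Theorem 4.3. Hence, if $\tau(\Gamma)=\infty$, even ties of unbounded size can be handled in polynomial time.

### 4.4 Summary of the Main Results

Table 1 compares our guarantees with the original one.

**Table 1** Finding a Lex-MO solution under different assumptions

| Assumption | Result | Source |
|---|---|---|
| Any finite problem, distinct values | $m$ tests suffice | [1] |
| Any finite problem, any ties | At most $\kappa+m$ tests; the bound $\kappa$ on failures is optimal for deterministic test-based methods | Theorem 4.1 |
| Fixed $\Gamma$, fixed $t<\tau(\Gamma)$ | Polynomial time | Theorem 4.2 |
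| Fixed $\Gamma$, $t\ge\tau(\Gamma)$ | NP-hard | Theorem 4.2 |
| All languages $\Gamma$ | The thresholds are exactly $1,2,3,4,6,8,\dots,\infty$ | Theorem 4.4 |

## 5 Case Study 1: Correlation Clustering with Repeated Weights

In correlation clustering, the solutions are the partitions of the vertices of a graph with positive edge weights. An attractive edge is a constraint requiring its ends to share a cluster, and a repulsive edge requires them to be apart. The value of the constraint is the weight.

A set of edges is satisfiable exactly when it contains no cycle with exactly one repulsive edge [3; 1, Theorem 5.2], so tests take polynomial time. For distinct weights, Algorithm 1 is the mutex watershed. Theorem 4.1 gives the following extension.

**Corollary 5.1** *For $m$ edges with $L$ distinct weights, a Lex-MO partition can be found with at most $m+L2^{m-L}$ tests. The running time is polynomial when $m-L=O(\log m)$.*

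Bounding only the size of the ties does not help here. Since the number of clusters is not fixed, we show this directly.

**Theorem 5.1** *Finding a Lex-MO partition is NP-hard, even if each weight occurs at most twice.*

*Proof* We reduce from 3-coloring a graph $H$. Create vertices $a,b,c$, joined pairwise by repulsive edges with three distinct largest weights. For each vertex $v$ of $H$, create vertices $v$ and $v'$. Add attractive edges $v'a,v'b$ with one new common weight, and attractive edges $vv',vc$ with a smaller new common weight.

An optimal partition satisfies exactly one edge of each pair. This places $v$ in the cluster of $a$, $b$ or $c$, and all combinations of such choices have the same profile so far. Finally, add the edges of $H$ as repulsive edges with distinct smallest weights. An optimal partition satisfies all of them if and only if $H$ is 3-colorable. ∎

## 6 Case Study 2: Graph Labeling with Arbitrary Unary Terms

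Labeling problems in image analysis usually allow arbitrary unary data terms. In this section, $\Gamma$ contains all non-empty unary relations, and is therefore a core. The label set and the arities are arbitrary.

### 6.1 The Tractable Languages

Call $\Gamma$ *submodular* if $D$ has a linear order such that, for all $S\in\Gamma$ and all tuples $a,b$,
$$[S(\min(a,b))]+[S(\max(a,b))]\ge[S(a)]+[S(b)].$$
Equivalently, (3) is non-negative whenever $p<q$ and $\alpha<\beta$, with $x$ and $y$ in any two positions and the others pinned [17].

Call $\Gamma$ *of parity type* if there is one map $h:D\to\{0,1\}$ such that every relation depending on more than one position is a single equation $\sum_{i\in J}h(x_i)\equiv b\pmod2$. Call it *of conjunction type* if, instead, every such relation is a conjunction of conditions $h(x_i)=b_i$.

**Theorem 6.1** *Let $\Gamma$ contain all non-empty unary relations.*

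1. *If $\Gamma$ is submodular, then $\tau(\Gamma)=\infty$.*
2. *If $\Gamma$ is not submodular but is of parity or conjunction type, then $\tau(\Gamma)=3$.*
3. *In all other cases, $\tau(\Gamma)\le2$.*

*Proof* If $\Gamma$ is submodular, then min and max preserve every $X_j$, by induction and the defining inequality. This proves part 1.

*A non-submodular language has a 2-definable negation.* Suppose that no negation is 2-definable. Lemma 4 gives a commutative $g\in\mathcal P_2$, which preserves all subsets of $D$. For $p\ne q$, write $p\to q$ if $g(p,q)=q$. This is a tournament.

Let $p\to q$ and $\alpha\to\beta$. If (3) were negative, Lemma 5 would make $\{(q,\alpha),(p,\beta)\}$ 2-definable, and $g$ does not preserve this relation. So (3) is non-negative. Order $D$ along a Hamiltonian path of the tournament. Mixed differences add along paths, so $\Gamma$ is submodular in this order.

By Theorem 4.3, every non-submodular language thus has $\tau\le3$.

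*The two types have $\tau\ge3$.* We claim that, for $t=2$, each $X_j$ has the form
$$\{\ell:\ \ell(z)\in\Lambda_z\text{ for all }z,\ \ h\circ\ell\in A\}.\tag{5}$$
Here $A\subseteq\{0,1\}^V$ is affine for the parity type, and is the solution set of a 2-CNF formula for the conjunction type. This holds for $X_0$. By fixing coordinates of $A$ where necessary, we may assume that each member of $A$ arises from a labeling in (5).

Consider the next tie. In each non-empty set $\Lambda_z\cap h^{-1}(b)$, keep only the labels that satisfy the most unary constraints of the tie on $z$. No best labeling is lost, and the number of satisfied constraints now depends only on $h\circ\ell$.

If both constraints are unary on the same variable, optimizing fixes at most one coordinate of $A$. Otherwise they act on $A$ as equations, respectively conjunctions of literals, $c$ and $c'$, which may be constant. The new set is the first non-empty one among $A\cap c\cap c'$, $A\cap(c\cup c')$ and $A$.

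For conjunctions, $c\cup c'$ is given by a 2-CNF formula. For equations, the second set is used only if $A\cap c$ and $A\cap c'$ are disjoint. Each is empty, half of $A$ or all of $A$, so their union is affine. This proves the claim.

Fix an order on $D$. Consider the ternary operation returning its least argument whose $h$-value equals the sum modulo 2, respectively the majority, of the three $h$-values. It is symmetric and preserves every set (5). Hence $\mathcal P_2$ contains a Siggers operation.

*There are no other cases.* Let $\Gamma$ be non-submodular with $\tau=3$. Then a negation on some pair $\{0,1\}$ is 2-definable, but one-in-three is not. In the following steps, "definable" means 2-definable.

**Step 1.** Any two inequivalent labels are separated by a definable map $D\to\{0,1\}$.

Lemmas 3(d) and 5 give a separating map onto some pair. The labels 0 and 1 are inequivalent by Lemma 3(c). Their map $h_0$ restricts to a bijection on $\{0,1\}$, so we may take its range to be $\{0,1\}$. For any other separating map, some pair of labels is separated by both it and $h_0$, since both are non-constant. Restricting to that pair defines a bijection between the two ranges.

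Both sides of a proper square are inequivalent pairs. So every proper square can be transferred to $\{0,1\}^2$, with either variable negated. As in Theorem 4.3, a clause or conjunction square then defines NAND, using ties of size at most two.

**Step 2.** If NAND is definable, then no single constraint, linked to Boolean variables $x,y$ by definable relations, holds at $xy=10$ and $01$ and fails at $00$.

Otherwise, impose NAND on each pair among $x,y,z$, and tie that constraint with $z=1$. The result is one-in-three. In particular, there are no clause squares.

**Step 3.** There are exactly two equivalence classes.

Given three pairwise inequivalent labels, Step 1 provides two maps that split them differently. After renaming and negating, we obtain definable indicators $x=[w=p]$ and $y=[w=q]$ of a variable $w\in\{p,q,r\}$. The pairs $(x,y)$ form NAND, and the constraint $w\in\{p,q\}$ contradicts Step 2. Let $h$ send the class of 0 to 0 and the class of 1 to 1.

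**Step 4.** A relation $S$ that depends on more than one position depends only on $h$-values.

Otherwise, replacing a label by an equivalent one at some position $i$ changes membership. The difference is then constantly $+1$ or constantly $-1$, so some label $a$ at position $i$ always satisfies $S$. Choose two tuples that differ only at another position, exactly one of which lies in $S$. Together with their copies having $a$ at position $i$, they form a clause square, contradicting Step 2.

**Step 5.** For each relation $S$ as in Step 4, let $S'$ be its restriction to the labels $0,1$.

If the language has no conjunction square, then all squares have an even number of points. All second differences of $[S']$ vanish modulo 2, so $S'$ is given by a linear equation. Then $\Gamma$ is of parity type.

If there is a conjunction square, then NAND is definable. Suppose that some $S'$ is not a product of subsets of $\{0,1\}$. Then there are $s,s'\in S'$ and $v\notin S'$ such that $v$ agrees with $s$ or $s'$ at each position. Pin the positions where $s_i=s'_i$. Where $v_i\ne s_i$, place the literal of $x$ that equals $s_i$ at $x=1$. Where $v_i\ne s'_i$, place the literal of $y$ that equals $s'_i$ at $y=1$. The assignments $10$, $01$ and $00$ give $s$, $s'$ and $v$, contradicting Step 2. So $\Gamma$ is of conjunction type. ∎

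### 6.2 Consequences for Common Labeling Models

**Corollary 6.1** *Assume that all unary constraints are allowed.*

1. *Two labels with equality constraints have $\tau=\infty$.*
2. *Two labels with equality and disequality constraints have $\tau=3$.*
3. *Two labels with all binary constraints have $\tau=2$.*
4. *Three or more labels with equality constraints have $\tau=2$.*

*Proof* Boolean equality is submodular. Boolean disequality is not, and both are parity equations. The clause $x\vee y$ is neither submodular, nor an equation, nor a conjunction. For labels $a<b<c$, equality has mixed difference $-1$ on $\{a,b\}\times\{b,c\}$, and it is not determined by any two-valued map $h$. Theorem 6.1 now gives parts 1 and 2, and $\tau\le2$ in parts 3 and 4.

For $t=1$, each $X_j$ is given by a conjunction of constraints and pins. It is preserved by majority in part 3 and by min in part 4, so $\tau>1$. ∎

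Part 3 is the language of the Malmberg–Ciesielski algorithm, with several terms allowed on the same vertices. Unless P = NP, the assumption of distinct values there cannot be relaxed to allow each value twice. In part 2, by contrast, Algorithm 2 handles any number of ties of size two in polynomial time, although the corresponding sum problem contains Max-Cut.

## 7 Conclusions

We have extended the Lex-MO guarantee of [1] to tied values. When only satisfiability tests are available, the optimal deterministic worst-case number of failed tests is the quantity $\kappa$ in (2), and Algorithm 1 attains it. For a fixed finite language and a fixed bound on the tie size, Algorithm 2 runs in polynomial time below the tie threshold, and the problem is NP-hard from the threshold on.

Every positive even threshold occurs, while no odd threshold above three does. With arbitrary unary terms, only the thresholds $1$, $2$, $3$ and $\infty$ remain. For general languages and ties of size two, our criterion is decidable but relies on 4-ary operations. We leave open whether it has a description as explicit as Theorem 6.1.

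## References

1. Article on a general greedy algorithmic pattern for lexicographic max-ordering optimization. J. Math. Imaging Vis. 68, article 49 (2026)
2. Ehrgott, M.: Multicriteria Optimization, 2nd edn. Springer (2005)
3. Wolf, S., Bailoni, A., Pape, C., Rahaman, N., Kreshuk, A., Köthe, U., Hamprecht, F.A.: The mutex watershed and its objective. IEEE Trans. Pattern Anal. Mach. Intell. 43 (2021)
4. Malmberg, F., Ciesielski, K.C.: Two polynomial time graph labeling algorithms optimizing max-norm-based objective functions. J. Math. Imaging Vis. 62 (2020)
5. Dubois, D., Fortemps, P.: Computing improved optimal solutions to max–min flexible constraint satisfaction problems. Eur. J. Oper. Res. 118 (1999)
6. Bouveret, S., Lemaître, M.: New constraint programming approaches for the computation of leximin-optimal solutions in constraint networks. IJCAI (2007)
7. Cabral, M., Janota, M., Manquinho, V.: SAT-based leximax optimisation algorithms. SAT (2022)
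8. Katerinochkina, N.N.: Search for a maximum upper zero of a monotone function of the algebra of logic. Dokl. Akad. Nauk SSSR 224 (1975)
9. Thapper, J., Živný, S.: The complexity of finite-valued CSPs. J. ACM 63 (2016). arXiv:1210.2987
10. Deineko, V., Jonsson, P., Klasson, M., Krokhin, A.: The approximability of MAX CSP with fixed-value constraints. J. ACM 55 (2008)
11. Kolmogorov, V., Živný, S.: The complexity of conservative valued CSPs. J. ACM 60 (2013)
12. Fulla, P., Živný, S.: A Galois connection for weighted (relational) clones of infinite size. ACM Trans. Comput. Theory 8 (2016). arXiv:1502.05086
13. Barto, L., Krokhin, A., Willard, R.: Polymorphisms, and how to use them. Dagstuhl Follow-Ups 7 (2017)
14. Bulatov, A.A.: A dichotomy theorem for nonuniform CSPs. FOCS (2017)
15. Zhuk, D.: A proof of the CSP dichotomy conjecture. J. ACM 67 (2020)
16. Lubell, D.: A short proof of Sperner's lemma. J. Combin. Theory 1 (1966)
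17. Topkis, D.M.: Minimizing a submodular function on a lattice. Oper. Res. 26 (1978)
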